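# A Sharp Variable Step Size Condition for the Modified PDHG Algorithm in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the modified primal-dual hybrid gradient (PDHG) algorithm of Esser, Zhang and Chan with step sizes $\alpha_k,\delta_k$ that depend on the iteration. We consider finite dimensional convex problems that have a saddle point, and steps that remain in a compact subset of $(0,\infty)$ with $\sup_k\alpha_k\delta_k\|A\|^2<4/3$. We prove that the iterates converge, with an $O(1/N)$ ergodic rate, if the variation of the steps over $N\le k\le N^2$ is bounded uniformly in $N$. The steps may have infinite total variation and need not converge. For example, arbitrary increments of order $1/(k\log k)$ are allowed. The condition is exact among nonincreasing bounds on the increments: for every such bound that violates it, we construct a problem in $\mathbb R^3$ and steps obeying the bound for which the iterates tend to infinity.

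## 1 Introduction

First order primal-dual methods are standard tools for total variation (TV) minimization and other large nonsmooth convex problems. Their speed depends strongly on the balance between the primal and dual step sizes. A good balance is rarely known in advance, so it is natural to adjust it during the iteration and to ask how much adjustment is safe.

The PDHG method of Zhu and Chan [21] alternates a dual and a primal proximal step. Esser, Zhang and Chan [8] studied a version with an extrapolation step, called PDHGMu, which also appears in [18]. They identified it with an inexact Uzawa method [20] and obtained subsequential convergence for fixed steps with $\alpha\delta\|A\|^2<1$ ([8], Theorem 4.6). They defined the algorithm for variable steps as well, and left its analysis in that case open. For fixed steps, convergence of the whole sequence and an ergodic rate are now known [4, 12], and the constant $1$ has been improved to the optimal value $4/3$ [1, 14].

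The closest results for variable steps are those of Goldstein, Li, Yuan, Esser and Baraniuk [10] and of Chambolle, Delplancke, Ehrhardt, Schönlieb and Tang [3]. Related results are [11] for the alternating direction method of multipliers (ADMM) and [15] for Douglas Rachford splitting. For steps in a compact subset of $(0,\infty)$, the hypotheses of these papers all imply that the increments
$$\beta_k=|\alpha_{k+1}-\alpha_k|+|\delta_{k+1}-\delta_k|$$
are summable. A summability hypothesis also underlies the variable metric theory of [5] and its recent use in [19]. Other approaches rely on strong convexity [4], on a line search with a fixed ratio of the steps [16], or on monitoring the progress of the iteration [9].

In this paper we show that summability is not the true threshold in finite dimensions. Suppose that a saddle point exists, that the steps stay in a compact subset of $(0,\infty)$, and that $\sup_k\alpha_k\delta_k\|A\|^2<4/3$. Theorem 5.2 shows that it is enough to have
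$$\sup_{N\ge1}\ \sum_{k=N}^{N^2}\beta_k<\infty .$$
Theorem 6.2 shows that this is exact for safeguards $\beta_k\le\tau_k$ with $\tau_k$ nonincreasing. Thus $\tau_k=C/(k\log k)$ is safe for every $C$, while $\tau_k=\log\log k/(k\log k)$ is not.

The usual Fejér argument loses a constant factor on each interval $[N,N^2]$ and so cannot give this result. We instead use iterates from the distant future as approximate solutions. The movement on one interval is then controlled by the distance to the convex hull of these later iterates, and we prove that any sequence with this property has finite length. That proof uses the mean width argument of Manselli and Pucci [17] for self-contracted curves (see also [6], the relaxations in [7], and the algorithmic applications in [2]). Our sequences need not be self-contracted, and we combine that argument with an induction on the dimension.

The paper is organized as follows. Section 2 fixes the notation and Section 3 gives the energy estimates. Section 4 proves the length bound, which is applied to PDHGMu in Section 5. Section 6 constructs the divergent examples. Section 7 discusses TV deblurring, ADMM and the limits of the results.

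## 2 Background and Notation

### 2.1 Saddle Point Formulation

Let $A\in\mathbb R^{n\times m}$, and let $J$ and $H$ be closed proper convex functions on $\mathbb R^n$ and $\mathbb R^m$. The problem
$$\min_{u\in\mathbb R^m}J(Au)+H(u)\tag{P}$$
has the saddle function $L_{PD}(u,p)=\langle p,Au\rangle-J^*(p)+H(u)$. We assume throughout that $L_{PD}$ has a saddle point $z^*$. All vector norms are Euclidean.

For $z=(u,p)$ define
$$\mathcal T(z)=\big(\partial H(u)+A^Tp\big)\times\big(\partial J^*(p)-Au\big).$$
This operator is monotone, its graph is closed, and its zeros are the saddle points. If $F\in\mathcal T(z')$, the subgradient inequalities give
$$L_{PD}(u',p)-L_{PD}(u,p')\le\langle F,z'-z\rangle .\tag{1}$$

### 2.2 The Algorithm and Its Step Sizes

---

**Algorithm: PDHGMu** ([8], equation (39))

$$p^{k+1}=\operatorname{prox}_{\delta_kJ^*}\Big(p^k+\delta_kA\big(u^k+\tfrac{\alpha_k}{\alpha_{k-1}}(u^k-u^{k-1})\big)\Big)\tag{2a}$$
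$$u^{k+1}=\operatorname{prox}_{\alpha_kH}\big(u^k-\alpha_kA^Tp^{k+1}\big)\tag{2b}$$

---

Here $u^{-1},u^0,p^0$ and $\alpha_{-1}>0$ are arbitrary. Our conditions on the steps are:

- **(S1)** All $\alpha_k,\delta_k$ lie in a compact subset of $(0,\infty)$.
- **(S2)** $\sup_k\alpha_k\delta_k\|A\|^2<4/3$.
- **(S3)** $\sup_N\sum_{k=N}^{N^2}\beta_k<\infty$.

Write $z^k=(u^k,p^k)$ and
$$v^k=\frac{u^k-u^{k-1}}{\alpha_{k-1}},\qquad q^k=\frac{p^k-p^{k-1}}{\delta_{k-1}},\qquad \nu_k^2=\|v^{k-1}\|^2+\|v^k\|^2+\|q^k\|^2 .$$
The optimality conditions for (2) say that, for $k\ge0$,
$$y^{k+1}:=-A^Tp^{k+1}-v^{k+1}\in\partial H(u^{k+1}),\tag{3}$$
$$F^{k+1}:=\big(-v^{k+1},\ -q^{k+1}-\alpha_kA(v^{k+1}-v^k)\big)\in\mathcal T(z^{k+1}).\tag{4}$$

In Sections 3 and 5, $c$ and $C$ denote positive constants that may change from line to line. They do not depend on the iteration indices or on the comparison point $z$. In particular, (S1) gives $\|F^k\|\le C\nu_k$.

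## 3 Energy Estimates for Variable Step Sizes

For $z=(u,p)$, measure iterate $j$ with the steps of iteration $k$ by
$$E_k^j(z)=\frac{\|u^j-u\|^2}{\alpha_k}+\frac{\|p^j-p\|^2}{\delta_k}+2\alpha_k\langle Av^j,p^j-p\rangle+\frac32\alpha_k\|v^j\|^2 .$$
This quadratic form is positive definite when $\alpha_k\delta_k\|A\|^2<3/2$. Under (S1) and (S2) it is therefore uniformly equivalent to $\|z^j-z\|^2+\|v^j\|^2$, and
$$E_{k+1}^j(z)\le(1+C\beta_k)E_k^j(z).\tag{5}$$

The first lemma is a one step estimate of the type known for fixed steps. The use of two consecutive subgradients to reach the constant $4/3$ follows [1, 14].

**Lemma 3.1.** *Under (S1) and (S2), for all $k\ge1$ and all $z$,*
$$E_k^{k+1}(z)+2\langle F^{k+1},z^{k+1}-z\rangle+c\,\nu_{k+1}^2\le E_k^k(z).$$

*Proof.* Abbreviate $\alpha=\alpha_k$, $\delta=\delta_k$, $v=v^k$, $v'=v^{k+1}$, $q'=q^{k+1}$ and $D_j=E_k^j(z)-\frac32\alpha\|v^j\|^2$. Expanding squares in (4) gives the identity
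$$2\langle F^{k+1},z^{k+1}-z\rangle=D_k-D_{k+1}-\alpha\|v'\|^2-\delta\|q'\|^2+2\alpha\delta\langle Av,q'\rangle.\tag{6}$$
By (3) and monotonicity,
$$0\le\langle y^{k+1}-y^k,u^{k+1}-u^k\rangle=-\alpha\delta\langle Av',q'\rangle-\alpha\langle v'-v,v'\rangle .$$
Add this quantity to the right side of (6). With $\lambda^2=\frac34\sup_k\alpha_k\delta_k\|A\|^2<1$, the terms involving $A$ satisfy
$$\alpha\delta\langle A(2v-v'),q'\rangle\le\lambda\Big(\frac\alpha3\|2v-v'\|^2+\delta\|q'\|^2\Big).$$
We also have
$$-2\|v'\|^2+\langle v,v'\rangle+\tfrac13\|2v-v'\|^2=\tfrac32\big(\|v\|^2-\|v'\|^2\big)-\tfrac16\|v+v'\|^2 .$$
Hence $E_k^k(z)-E_k^{k+1}(z)-2\langle F^{k+1},z^{k+1}-z\rangle$ is at least
$$(1-\lambda)\Big(\frac\alpha3\|2v-v'\|^2+\delta\|q'\|^2\Big)+\frac\alpha6\|v+v'\|^2\ \ge\ c\,\nu_{k+1}^2 .\qquad\square$$

**Lemma 3.2.** *Assume (S1)–(S3). Let $2\le a<b\le a^8$ and $\varepsilon\ge0$, and suppose that $\langle F^k,z^k-z\rangle\ge-\varepsilon$ for $a<k\le b$. Then*
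$$\|z^b-z\|^2+\|v^b\|^2+\sum_{k=a+1}^b\nu_k^2\le C\big(\|z^a-z\|^2+\|v^a\|^2+b\varepsilon\big).$$

*Proof.* Lemma 3.1 and (5) give
$$E_{k+1}^{k+1}(z)+c\nu_{k+1}^2\le(1+C\beta_k)\big(E_k^k(z)+2\varepsilon\big).$$
Three intervals of the form $[N,N^2]$ cover $[a,a^8]$, so (S3) bounds $\prod_{k=a}^{b-1}(1+C\beta_k)$. Iterating the inequality proves the lemma. □

## 4 A Length Bound in Finite Dimensions

This section concerns sequences in which each step is at most a constant times the distance to the convex hull of the later points. To allow an induction on the dimension, we work with a definition that survives small perturbations.

### 4.1 Chains

Fix $\theta\in(0,1]$. An *$\eta$-chain* consists of points $x_0,\dots,x_M$ with $M\ge1$, together with positive weights $a_i\ge\|x_{i+1}-x_i\|$ and vectors $n_i$ with $\|n_i\|\le1$ for $0\le i<M$, such that
$$\langle n_i,x_j-x_i\rangle\ge\theta a_i-\eta\,\ell_{ij}\qquad(0\le i<j\le M).\tag{7}$$
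Here $\ell_{ij}=a_i+\dots+a_{j-1}$. A point $\zeta$ is an *$\eta$-target* of the chain if
$$\langle n_i,\zeta-x_i\rangle\ge\theta a_i-\eta\,\ell_{0M}\qquad(0\le i<M).\tag{8}$$
Consecutive points $x_i,\dots,x_j$ of an $\eta$-chain again form an $\eta$-chain, and $x_j$ is an $\eta$-target of it.

**Proposition 4.1.** *For each $d\ge0$ there are $\eta_d,\kappa_d\in(0,\theta/2]$, depending only on $d$ and $\theta$, such that every $\eta_d$-target $\zeta$ of an $\eta_d$-chain in $\mathbb R^d$ satisfies*
$$\|\zeta-x_0\|\ge\kappa_d\,\ell_{0M}.$$

For $d=0$ take $\eta_0=\kappa_0=\theta/2$. Then (7) with $j=i+1$ shows that there are no chains.

Now let $d\ge1$, and assume the proposition in dimension $d-1$ with constants $\eta',\kappa'$. Put
$$\mu=\frac{\eta'}{16(d+1)},\qquad\gamma=\frac{\eta'\mu^2}{8}.$$
In the next two lemmas, a chain means an $\eta$-chain in $\mathbb R^d$ with $\eta\le\eta'/2$.

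**Lemma 4.2.** *Let $i<j$. Suppose that either $j=i+1$, or some unit vector $e$ satisfies $|\langle n_l,e\rangle|\le\eta'/4$ for $i\le l<j$. If*
$$\langle n_l,\zeta-x_l\rangle\ge\theta a_l-\tfrac12\eta'\ell_{ij}\qquad(i\le l<j),$$
*then $\|\zeta-x_i\|\ge\kappa'\ell_{ij}$.*

*Proof.* If $j=i+1$, then $\|\zeta-x_i\|\ge(\theta-\eta'/2)a_i\ge\kappa'a_i$.

In the other case we may assume $\|\zeta-x_i\|\le\ell_{ij}$, so that $\|\zeta-x_l\|\le2\ell_{ij}$ for $i\le l<j$. Projecting both arguments onto $e^\perp$ changes $\langle n_l,y\rangle$ by at most $\eta'\|y\|/4$. The projections of $x_i,\dots,x_j$, with the same weights and the projected $n_l$, therefore form an $\eta'$-chain. The projection of $\zeta$ is an $\eta'$-target of this chain, and the proposition in dimension $d-1$ applies. □

**Lemma 4.3.** *There is a constant $C_1$, depending only on $d$ and $\theta$, with the following property. If a chain satisfies*
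$$\langle n_i,x_j-x_i\rangle\ge\theta a_i-\gamma\|x_j-x_i\|\qquad(i<j),\tag{9}$$
*then $\ell_{0M}\le C_1\max_j\|x_j-x_0\|$.*

*Proof.* By (9) the points are distinct. Fix $i<M$, and put $e_j=(x_j-x_i)/\|x_j-x_i\|$ for $j>i$. Let $r$ be the largest positive number such that
$$\operatorname{conv}\{e_j:\|x_j-x_i\|\ge r\}$$
contains a point of norm at most $\mu$. Set $r=0$ if there is no such number. By separation, there is a $w$ with $\|w\|\le1$ and $\langle w,e_j\rangle\ge\mu$ whenever $\|x_j-x_i\|>r$. Consequently
$$\langle w,x_j-x_i\rangle\ge\mu\|x_j-x_i\|-2r\qquad(j>i).\tag{10}$$
Let $i'>i$ be the first index with $\ell:=\ell_{ii'}>\mu r$. It exists because $\ell_{ij}\ge\|x_j-x_i\|$.

We first check that $(i,i')$ meets the first hypothesis of Lemma 4.2. If $r=0$, then $i'=i+1$. If $r>0$, Carathéodory's theorem gives a convex combination, of norm at most $\mu$, of at most $d+1$ vectors $e_j$ with $\|x_j-x_i\|\ge r$. These indices satisfy $j\ge i'$. For $i\le l<i'$ we have $\|x_l-x_i\|\le\mu r$, so (9) gives
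$$\langle n_l,e_j\rangle\ge-2\gamma-\mu\ge-2\mu .$$
Let $e$ be the vector with the largest weight in the combination. That weight is at least $1/(d+1)$, so $|\langle n_l,e\rangle|\le3(d+1)\mu\le\eta'/4$.

Next let $\zeta=\sum_{j\ge i'}\lambda_jx_j$ be a convex combination with $\|\zeta-x_i\|\le\ell$. Averaging (10) and using $r<\ell/\mu$ gives $\sum\lambda_j\|x_j-x_i\|\le3\ell/\mu^2$. Averaging (9) then gives
$$\langle n_l,\zeta-x_l\rangle\ge\theta a_l-4\gamma\ell/\mu^2=\theta a_l-\tfrac12\eta'\ell\qquad(i\le l<i').$$
By Lemma 4.2, the distance from $x_i$ to $\operatorname{conv}\{x_j:j\ge i'\}$ is at least $\kappa'\ell$. So there is a unit vector $\bar n$ with $\langle\bar n,x_j-x_i\rangle\ge\kappa'\ell$ for all $j\ge i'$.

Put $t=\kappa'\mu/4$. Together with (10) we obtain
$$\langle\bar n+tw,x_j-x_i\rangle\ge\tfrac12\kappa'\ell+t\mu\|x_j-x_i\|\qquad(j\ge i').$$
Thus every $\omega$ in the ball of radius $t\mu$ about $\bar n+tw$ satisfies $\langle\omega,x_j-x_i\rangle\ge\kappa'\ell/2$ for all $j\ge i'$. This ball lies in $\{\|\omega\|\le2\}$. Define
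$$\Phi_i=\int_{\|\omega\|\le2}\ \min_{j\ge i}\langle\omega,x_j-x_0\rangle\,d\omega .$$
The integrand is nondecreasing in $i$. We have shown that $\Phi_{i'}-\Phi_i\ge c_1\ell_{ii'}$, where $c_1>0$ depends only on $d$ and $\theta$.

Start at $i=0$ and repeat the passage from $i$ to $i'$ until $M$ is reached. This gives $c_1\ell_{0M}\le\Phi_M-\Phi_0$, which is at most a dimensional constant times $\max_j\|x_j-x_0\|$. □

*Proof of Proposition 4.1.* Choose $Q$ so that among any $Q$ unit vectors in $\mathbb R^d$, two are within distance $\kappa'\mu/2$ of each other. Put
$$\Lambda=2+\frac4\theta,\qquad C_2=C_1+\frac4\theta,\qquad\kappa=\min\Big\{\kappa',\frac1{2C_2\Lambda^Q}\Big\},\qquad\eta=\gamma\kappa .$$
We prove the proposition with $\eta_d=\eta$ and $\kappa_d=\kappa$ by induction on $M$. The case $M=1$ follows from Lemma 4.2.

Let $M\ge2$ and write $\ell=\ell_{0M}$. For $i<j<M$, the induction hypothesis gives $\ell_{ij}\le\|x_j-x_i\|/\kappa$. Hence $x_0,\dots,x_{M-1}$ satisfy (9). Also $a_{M-1}\le2\|x_M-x_{M-1}\|/\theta$ by (7). Lemma 4.3 now yields
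$$\ell\le C_2\max_j\|x_j-x_0\| .$$

Translate so that $\zeta=0$, and suppose that $\|x_0\|<\kappa\ell$. Then $\max_j\|x_j\|\ge\Lambda^Q\kappa\ell$. By (8), $\theta a_l\le\|x_l\|+\kappa\ell$ for every $l<M$. So for each $q=1,\dots,Q$, the first point of norm at least $\Lambda^q\kappa\ell$ has norm at most $\frac12\Lambda^{q+1}\kappa\ell$.

Among these $Q$ points we can therefore find $x_i,x_j$, with $i<j$, such that
$$r:=\|x_i\|\ge\kappa\ell,\qquad\|x_j\|\ge2r,\qquad\|x_i-re\|\le\tfrac12\kappa'\mu r,$$
where $e=x_j/\|x_j\|$. Let $i'$ be the first index with $\ell_{ii'}>\mu r$. Then $i'\le j$.

For $i\le l<i'$, (7) and (8) show that every $y$ on the segment $[0,x_j]$ satisfies
$$\langle n_l,y-x_l\rangle\ge\theta a_l-\eta\ell\ge\theta a_l-\gamma r.\tag{11}$$
Take $y=0$ and $y=2re$. Since $\|x_l-re\|\le2\mu r$, we get $|\langle n_l,e\rangle|\le2\mu+\gamma\le\eta'/4$. Since $\gamma r\le\frac12\eta'\ell_{ii'}$, (11) also allows us to apply Lemma 4.2 to the point $re$. It gives $\|re-x_i\|>\kappa'\mu r$, a contradiction. □

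### 4.2 Delays and Summable Errors

The sequences arising from PDHGMu satisfy the convex hull condition only with a delay of one index and an additive error.

**Corollary 4.4.** *Let $x^*,x_0,x_1,\ldots\in\mathbb R^d$ and $\mathcal K_i=\operatorname{conv}\{x^*,x_{i+2},x_{i+3},\dots\}$. Suppose that*
$$\|x_{i+1}-x_i\|\le a_i\le C\operatorname{dist}(x_i,\mathcal K_i)+e_i ,$$
*where $e_i>0$ and $\sum e_i<\infty$. Then $\sum a_i<\infty$.*

*Proof.* Replace $x_i$ by $(x_i,\sum_{l\ge i}e_l)\in\mathbb R^{d+1}$, $x^*$ by $(x^*,0)$, and $a_i$ by $a_i+e_i$. The new distance to $\mathcal K_i$ is at least the old one and at least $e_i$. After increasing $C$, we may thus assume that $C\ge1$ and $0<a_i\le C\operatorname{dist}(x_i,\mathcal K_i)$.

Fix $i$. If $l\ge i$ and $a_{j+1}>(2C+1)a_j$ for $i\le j<l$, then $a_i+\dots+a_{l-1}\le a_l/(2C)$. Hence
$$\operatorname{dist}(x_i,\mathcal K_l)\ge\frac{a_l}{C}-\frac{a_l}{2C}=\frac{a_l}{2C}.\tag{12}$$
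The left side is at most $\|x_i-x^*\|$, so this geometric growth must stop. Let $l\ge i$ be the first index with $a_{l+1}\le(2C+1)a_l$, and set $i^+=l+2$.

The weight $b=a_i+\dots+a_{l+1}$ is at most $(2C+3)a_l$. By (12), there is a unit vector $\bar n$ with
$$\langle\bar n,y-x_i\rangle\ge\theta b\quad\text{for all }y\in\mathcal K_l,\qquad\theta=\frac1{2C(2C+3)} .$$
Consider the points with indices $0,0^+,0^{++},\dots$, with these weights and vectors. Each finite initial part is a $0$-chain with $0$-target $x^*$. Proposition 4.1 gives $\sum a_i\le\|x_0-x^*\|/\kappa_{d+1}$. □

## 5 Convergence of the Modified PDHG Algorithm

### 5.1 Later Iterates as Approximate Solutions

Let $N_i=2^{4^i}$, so that $N_{i+1}=N_i^4$.

**Lemma 5.1.** *Assume (S1)–(S3). There are indices $k_i\in(N_i,2N_i]$ with $\nu_{k_i}\to0$ such that the numbers*
$$a_i=\max_{k_i\le k\le k_{i+1}}\|z^k-z^{k_i}\|$$
*are summable.*

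*Proof.* Monotonicity gives $\langle F^k,z^k-z^*\rangle\ge0$. Apply Lemma 3.2 with $z=z^*$ and $\varepsilon=0$ on the successive intervals $[N_i,N_{i+1}]$. We obtain a constant $\Gamma\ge1$ such that
$$\|z^k-z^*\|\le\Gamma^{i+1}\quad(k\le N_{i+1}),\qquad\sum_{N_i<k\le N_{i+1}}\nu_k^2\le\Gamma^{2(i+1)} .$$
Choose $k_i\in(N_i,2N_i]$ with $\nu_{k_i}\le\Gamma^{i+1}N_i^{-1/2}$, and put $x_i=z^{k_i}$. Since $\Gamma^{2(i+1)}\le CN_i^{1/8}$, we have $\nu_{k_i}\le CN_i^{-3/8}$.

Let $1\le k\le k_{i+1}$ and $j\ge i+2$. Monotonicity of $\mathcal T$ gives
$$\langle F^k,z^k-x_j\rangle\ge\langle F^{k_j},z^k-x_j\rangle\ge-C\Gamma^{2(j+1)}N_j^{-1/2}\ge-CN_{i+2}^{-3/8}=-CN_{i+1}^{-3/2}.$$
The expression $\langle F^k,z^k-z\rangle$ is affine in $z$. The same lower bound therefore holds for every $z$ in $\mathcal K_i=\operatorname{conv}\{z^*,x_{i+2},x_{i+3},\dots\}$.

Since $k_{i+1}\le2N_{i+1}\le k_i^8$, Lemma 3.2 shows that for $z\in\mathcal K_i$ and $k_i\le k\le k_{i+1}$,
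$$\|z^k-z\|^2\le C\big(\|x_i-z\|^2+N_i^{-3/4}+N_{i+1}^{-1/2}\big).$$
Hence
$$\|x_{i+1}-x_i\|\le a_i\le C\operatorname{dist}(x_i,\mathcal K_i)+CN_i^{-3/8},$$
and Corollary 4.4 applies. □

### 5.2 Convergence

**Theorem 5.2.** *Suppose that $L_{PD}$ has a saddle point and that the steps satisfy (S1)–(S3). Then, for every initialization of (2):*

- *$(u^k,p^k)$ converges to a saddle point $(u^\infty,p^\infty)$, and $\sum_k\nu_k^2<\infty$.*
- *$A^Tp^k+y^k\to0$, $\ J^*(p^k)\to J^*(p^\infty)$ and $H^*(y^k)\to H^*(-A^Tp^\infty)$.*
- *There is a constant $C$ such that the averages $(\bar u^N,\bar p^N)=\frac1N\sum_{k=1}^Nz^k$ satisfy, for all $N\ge1$ and all $(u,p)$,*
$$L_{PD}(\bar u^N,p)-L_{PD}(u,\bar p^N)\le\frac{C(1+\|u\|^2+\|p\|^2)}{N}.$$

*Proof.* By Lemma 5.1, $z^k$ is a Cauchy sequence. Its limit is a saddle point, because $F^{k_i}\to0$ and $\mathcal T$ has a closed graph.

Write $\|z\|_k^2=\|u\|^2/\alpha_k+\|p\|^2/\delta_k$. For $k_i\le k<k_{i+1}$ we have $\|z^{k+1}-x_i\|+\|v^{k+1}\|\le Ca_i$. Since the iterates are bounded,
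$$E_{k+1}^{k+1}(z)-E_k^{k+1}(z)\le\|x_i-z\|_{k+1}^2-\|x_i-z\|_k^2+C\beta_ka_i(1+\|z\|).$$

Sum this inequality over $k_0\le k<N$. For each fixed $i$, the first two terms on the right telescope, and the sum of the $\beta_k$ is bounded by (S3). Passing from $x_i$ to $x_{i+1}$ costs at most $Ca_i(1+\|z\|)$. As $\sum a_i<\infty$, the total is at most $C(1+\|z\|^2)$.

Summing Lemma 3.1, and including the finitely many initial terms, now gives
$$\sum_{k=1}^N\big(2\langle F^k,z^k-z\rangle+c\nu_k^2\big)\le C(1+\|z\|^2).$$
The choice $z=z^*$ shows that $\sum\nu_k^2<\infty$. The ergodic estimate follows from (1) and Jensen's inequality.

Finally, $A^Tp^k+y^k=-v^k\to0$. By (3) and (4), $H^*$ has the bounded subgradients $u^k$ at $y^k$, and $J^*$ has bounded subgradients at $p^k$. The subgradient inequality and lower semicontinuity then give convergence of both function values. □

## 6 Sharpness of the Step Size Condition

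In this section $\tau_k\ge0$ is a nonincreasing sequence with
$$\sup_N\sum_{k=N}^{N^2}\tau_k=\infty.\tag{13}$$
The construction uses the classical mechanism of parametric resonance. An oscillation of small frequency $\omega$ takes about $1/\omega$ iterations to develop and about $1/\omega^2$ iterations to decay. Changes of the steps between these two times can feed it energy. We convert that energy into a drift along the solution set.

### 6.1 One Stage of the Construction

Fix $\sigma\in(0,1]$. Let $u=(t,x,s)\in\mathbb R^3$ and $Au=\sigma s$. Let $J$ be the indicator function of $\{0\}$, so that $J^*=0$. We start from $u^{-1}=u^0=(2,0,0)$ and $p^0=0$, and use the steps
$$\alpha_k=e^{g_k},\qquad\delta_k=e^{-g_k},\qquad g_{-1}=g_0=0 .$$
A finite schedule $g_0,\dots,g_K$ is *admissible* if $g_K=0$, $|g_k|\le1/2$ and $3|g_{k+1}-g_k|\le\tau_k$. This implies $\beta_k\le\tau_k$ for $k<K$.

A *box* is a set $\{t\ge1,\ |x-\bar x|\le w,\ |s|\le w\}$ with $w>0$. A function is *flat on* a box if it is convex, Lipschitz, nonnegative, nonincreasing in $t$, and zero on the box. When $H$ is such a function, $t^k$ is nondecreasing.

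**Lemma 6.1.** *Let $H_0$ be flat on a box $Z_0$, let $g_0,\dots,g_K$ be admissible, and let $T\ge2$ and $0<\varepsilon_0\le1/2$. Then there exist*

- *an $\varepsilon_0$-Lipschitz function $G$ that is flat on a box $Z_1\subset Z_0$, and*
- *an admissible extension $g_0,\dots,g_{K'}$, with $K'>K$ and $|g_k|\le\varepsilon_0$ for $k>K$,*

*such that the iterates for $H=H_0+G$ satisfy $t^{K'}>T$.*

*Proof.* Suppose not. Then $2\le t^k\le T$ for all the functions and schedules used below. We will show that (13) fails.

Let $\bar x_0,w_0$ be the parameters of $Z_0$, and put $\rho=\min\{\varepsilon_0/10,w_0/100\}$. Fix $\varepsilon\in(0,\varepsilon_0]$, sufficiently small in terms of $\sigma$. Let $\phi>0$ be sufficiently small in terms of all the preceding data, and put $\omega=\sigma\phi$. In this proof, $c$, $C$ and $O(\cdot)$ depend only on $\sigma$, while $C'$ may depend on anything except $\phi$.

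For a center $\bar x\in\{\bar x_0\pm\rho\}$ chosen below, set $X=x-\bar x$ and
$$G(u)=8\rho\big(|s-\phi X|-\phi^2\rho\big)_++\varepsilon\omega\rho\big(|X|-\rho-\rho t/T\big)_+ .$$
This function is $10\rho$-Lipschitz. It is flat on the box with parameters $\bar x$ and $\phi^2\rho/2$, which lies in $Z_0$.

Whenever $u^{k+1}$ is interior to $Z_0$, step (2b) reads
$$\begin{aligned}
t^{k+1}-t^k&=\alpha_k\rho|\chi^{k+1}|/T,\\
X^{k+1}-X^k&=\alpha_k(\phi\lambda^{k+1}-\chi^{k+1}),\\
s^{k+1}-s^k&=-\alpha_k(\sigma p^{k+1}+\lambda^{k+1}).
\end{aligned}\tag{14}$$
The multipliers $\lambda$ and $\chi$ come from the two terms of $G$ at the new point. They have the following properties:

- $|\lambda|\le8\rho$, and $\lambda=8\rho\operatorname{sign}(s-\phi X)$ if $|s-\phi X|>\phi^2\rho$.
- $|\chi|\le\varepsilon\omega\rho$ and $\chi X\ge0$. Also $\chi=0$ if $|X|\le\rho$, and $|\chi|=\varepsilon\omega\rho$ if $|X|>2\rho$.

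Write $R_k=\sqrt{(X^k)^2+(p^k)^2}$.

*Step 1: estimates for constant steps.* Continue the schedule with $g_k=0$. Apply Lemma 3.1 with $z=((2,\bar x,0),0)$, for which $\langle F^k,z^k-z\rangle\ge H(u^k)$. This gives
$$\sum_{k\ge K+2}\big(H(u^k)+\nu_k^2\big)\le C'.\tag{15}$$

We also need the familiar monotonicity of the residual (cf. [13]). Identity (6) is algebraic, so it applies to the sequence $(v^k,q^k)$ with $z=0$. Its left side becomes $2\langle F^{k+1}-F^k,z^{k+1}-z^k\rangle\ge0$. Put $\Delta v^k=v^k-v^{k-1}$. Since $\|A\|\le1$, it follows that
$$W_k=\|v^k\|^2+|q^k|^2+2q^kA\Delta v^k+\|\Delta v^k\|^2$$
is nonincreasing for $k\ge K+2$. Moreover,
$$\|v^k\|^2+|q^k+A\Delta v^k|^2\le W_k\le C\nu_k^2 .$$
So (15) implies that $\nu_k\to0$ uniformly in $\phi$ and $\bar x$. By (2a), $|s^k|\le|q^{k+1}|/\sigma+\|v^k\|$. Hence there is a $k_1>K+2$, independent of $\phi$ and $\bar x$, with
$$\|v^k\|,\ |q^k|,\ |s^k|\le\sigma\rho/100\qquad(k\ge k_1-1).\tag{16}$$

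As $\phi\to0$, $G$ converges locally uniformly to $8\rho|s|$ for either center. The proximal maps then converge, so $x^{k_1}$ has a limit that does not depend on the center. Choose $\bar x$ at distance at least $\rho$ from this limit. Then $R_{k_1}\ge\rho/2$ for small $\phi$.

*Step 2: the amplitude reaches $[\rho/2,5\rho]$ within $C'/\phi$ iterations.* Consider the iterations from $k_1$ on, for as long as $R_k>5\rho$.

If $|X^k|\le4\rho$, then $u^k$ is interior to $Z_0$ and $|p^k|>3\rho$. By (14) and (16), $X^k-X^{k-1}$ has the sign of $-p^k$, and
$$\omega\rho\le|X^k-X^{k-1}|\le9\phi\rho .$$
By (16), $p^k$ keeps its sign along consecutive indices of this kind. So any $\lceil8/\omega\rceil+2$ consecutive indices include one with $|X^k|>4\rho$. At the next $\lfloor1/(6\phi)\rfloor$ indices we still have $|X^k|\ge5\rho/2$, and therefore $H(u^k)\ge\varepsilon\omega\rho^2/2$.

Each stretch of $C/\phi$ iterations thus contributes at least $c\varepsilon\rho^2$ to (15). It follows that the first $k_2\ge k_1$ with $R_{k_2}\le5\rho$ satisfies $k_2\le C'/\phi$. By (16) and the choice of center, $R_{k_2}\ge\rho/2$. We keep the constant schedule only up to $k_2$.

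*Step 3: one iteration with variable steps.* Call $k$ *locked* if
$$R_k\le6\rho,\qquad|X^k-X^{k-1}|\le20\phi\rho,\qquad|s^j-\phi X^j|\le\phi^2\rho\quad(j=k-1,k).$$
By (14) and (16), $|\lambda^j|<8\rho$ for $j=k_2-1,k_2$. Hence $k_2$ is locked.

Let $k$ be locked, and let $|g_{k-1}|,|g_k|\le1/2$. Then (2a) gives
$$p^{k+1}=p^k+e^{-g_k}\omega X^k+O(\omega^2\rho),\tag{17}$$
and in particular $|p^{k+1}|\le7\rho$. Step (2b) computed with $G$ alone moves by at most $30\rho$ and does not decrease $t$. It therefore ends in the interior of $Z_0$, where $H_0$ vanishes. So it agrees with the step for $H$, and (14) applies. This gives $|X^{k+1}-X^k|\le20\phi\rho$.

If $s^{k+1}-\phi X^{k+1}>\phi^2\rho$, then $\lambda^{k+1}=8\rho$ and so $s^{k+1}\le s^k-\rho/2$. These two inequalities are incompatible for small $\phi$. The opposite sign is excluded in the same way. Thus $k+1$ is locked provided that $R_{k+1}\le6\rho$.

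In addition, $s^{k+1}-s^k=O(\omega^2\rho)$. Eliminating $\lambda^{k+1}$ from (14) gives
$$X^{k+1}=X^k-e^{g_k}\omega p^k-\alpha_k\chi^{k+1}+O(\omega^2\rho).\tag{18}$$
Equations (17) and (18) imply
$$R_{k+1}^2-R_k^2=-4\omega\sinh(g_k)X^kp^k-2\alpha_k|\chi^{k+1}X^{k+1}|+O(\omega^2\rho^2).\tag{19}$$

*Step 4: one period.* Let $P=\lceil2\pi/\omega\rceil$. Suppose that $a$ is locked, $g_a=0$, and
$$(X^a,p^a)=R_a(\cos\psi,\sin\psi),\qquad\rho/2\le R_a\le5\rho .$$
Let $\Lambda$ be a large constant depending only on $\sigma$. For $\Lambda\omega\le h\le\varepsilon^2$, set
$$g_{a+j}=-h\sin(\pi j/P)\sin(2\psi+2j\omega)\qquad(0\le j\le P).\tag{20}$$
Then $g_{a+P}=0$, and $3|g_{k+1}-g_k|\le8h\omega$ throughout the period.

By (17) and (18), each iteration differs from a rotation through the angle $\omega$ by $O(\varepsilon\omega\rho)$. Inductively, all indices of the period are locked, and
$$(X^{a+j},p^{a+j})=R_a\big(\cos(\psi+j\omega),\sin(\psi+j\omega)\big)+O(\varepsilon\rho).\tag{21}$$
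We take $\varepsilon$ small enough that the error here is at most $\rho/20$.

Summed over the period, the first term on the right of (19) equals
$$2hR_a^2\,\omega\sum_{j=0}^{P-1}\sin(\pi j/P)\sin^2(2\psi+2j\omega)+O(\varepsilon h\rho^2).$$
As $\omega\to0$, the Riemann sum $\omega\sum_j(\cdots)$ converges, uniformly in $\psi$, to
$$\int_0^{2\pi}\sin(\xi/2)\sin^2(2\psi+2\xi)\,d\xi\in[1,4].$$
The last term of (19) sums to $O(\omega\rho^2)=O(h\rho^2/\Lambda)$. For small $\varepsilon$ and large $\Lambda$, we conclude that
$$ch\rho^2\le R_{a+P}^2-R_a^2+2\sum_{k=a}^{a+P-1}\alpha_k|\chi^{k+1}X^{k+1}|\le Ch\rho^2.\tag{22}$$

If $R_a\le0.9\rho$, then every $\chi^{k+1}$ in the period vanishes, so $R_{a+P}>R_a$. If $R_a\ge3\rho$, then $|X^{k+1}|>2\rho$ for at least $c/\omega$ indices. The sum in (22) is then at least $c\varepsilon\rho^2$, and since $h\le\varepsilon^2$ we get $R_{a+P}<R_a$. In all cases $|R_{a+P}-R_a|\le\rho/20$. So $R_{a+P}\in[\rho/2,5\rho]$, and another period can follow.

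Finally, (22), the first line of (14) and $|X^{k+1}|\le6\rho$ give
$$ch\rho^2\le R_{a+P}^2-R_a^2+12T(t^{a+P}-t^a).\tag{23}$$

*Step 5: summing over periods.* For integers $0\le j<1/\omega$, put
$$h_j=\min\Big\{\varepsilon^2,\ \frac{\tau_{k_2+(j+1)P}}{8\omega}\Big\}.$$
These numbers are nonincreasing. Starting at $k_2$, apply (20) with $h=h_0,h_1,\dots$ for as long as $h_j\ge\Lambda\omega$. The resulting schedule is admissible.

Since $t^k\le T$, (23) bounds the sum of the $h_j$ that are used by $C'$. The remaining ones sum to at most $2\Lambda$. Hence $\sum_jh_j\le C'$.

For $k_2+(j+1)P\le k<k_2+(j+2)P$ we have $\min\{\varepsilon^2\omega,\tau_k\}\le8\omega h_j$. Therefore, for every sufficiently small $\omega$,
$$\sum_{k\le\omega^{-2}}\min\{\varepsilon^2\omega,\tau_k\}\le(k_2+P)\varepsilon^2\omega+8\omega P\sum_jh_j\le C' .$$
At most $C'/(\varepsilon^2\omega)$ indices in this sum have $\tau_k>\varepsilon^2\omega$. By monotonicity they are the first ones, so for small $\omega$ they all lie below $\omega^{-3/2}$.

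Writing $N=\omega^{-3/2}$, we obtain $\sum_{N\le k\le N^{4/3}}\tau_k\le C'$ for all large real $N$. Three such intervals cover $[N,N^2]$, which contradicts (13). □

### 6.2 Divergence

**Theorem 6.2.** *Let $\tau_k\ge0$ be nonincreasing and satisfy (13), and let $0<\sigma\le1$. There is a problem (P) on $\mathbb R^3$ that has a saddle point, with $\|A\|=\sigma$ and $H$ Lipschitz, and there are steps with*
$$\alpha_k\delta_k=1,\qquad\alpha_k\to1,\qquad\beta_k\le\tau_k,$$
*such that, for some initialization, the iterates of (2) satisfy $\|u^k\|\to\infty$.*

*Proof.* Start with the zero function, any box, and the schedule $g_0=0$. Apply Lemma 6.1 repeatedly, using $T=j+1$ at stage $j\ge1$, and a tolerance $\varepsilon_j\le2^{-j}$ in place of $\varepsilon_0$. We obtain functions $G_j$, nested boxes $Z_j$, and increasing times $K_j$. The iterates for $G_1+\dots+G_j$ satisfy $t^{K_j}>j+1$.

Adding an $\varepsilon$-Lipschitz convex function to $H$ changes $\operatorname{prox}_{\alpha H}$ by at most $\alpha\varepsilon$ at every point. Hence there is an $r_j>0$ such that $t^{K_j}>j+1$ remains true after adding any convex $r_j$-Lipschitz function. At each later stage $l$, we also require $\varepsilon_l\le2^{-l}\min_{j<l}r_j$.

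The nested boxes have a common point $u^*=(1,\bar x_\infty,0)$, and every $G_j$ vanishes there. So $H=\sum_jG_j$ is finite, convex, nonnegative and $1$-Lipschitz, and $(u^*,0)$ is a saddle point.

For this $H$ we have $t^{K_j}>j+1$ for every $j$. Since $t^k$ is nondecreasing, $t^k\to\infty$. The steps have the stated properties by construction. □

Theorems 5.2 and 6.2 together give the following characterization.

**Corollary 6.3.** *For a nonincreasing sequence $\tau_k\ge0$, the following are equivalent:*

1. *PDHGMu converges to a saddle point for every finite dimensional problem that has one, every initialization, and all steps satisfying (S1), (S2) and $\beta_k\le\tau_k$.*
2. $\sup_N\sum_{k=N}^{N^2}\tau_k<\infty$.

## 7 Applications and Extensions

### 7.1 TV Deblurring

For TV deblurring, $A$ is the discrete gradient $D$, $J(Du)$ is the TV seminorm, and $H$ is a quadratic fidelity term. Here $\|D\|^2\le8$, and a saddle point exists if the blurring operator does not annihilate constant images ([8], Sections 3.2 and 5.1). Theorem 5.2 therefore applies with $\delta_k=1/(7\alpha_k)$ whenever $\alpha_k$ stays in a compact subset of $(0,\infty)$ and satisfies either of the following:

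- It changes by $O(1/(k\log k))$ per iteration, under any adaptive rule.
- It is reset arbitrarily at the iterations $k=2^{2^i}$ and is constant in between.

An example of the first kind is $\alpha_k=2+\sin\log\log(k+3)$, which has no limit.

### 7.2 ADMM and Douglas Rachford Splitting

When $A=I$ and $\alpha_k\delta_k=1$, PDHGMu is ADMM on the split dual problem, or equivalently Douglas Rachford splitting on (P) ([8], Sections 4.2 and 7.2.1). Condition (S2) then holds automatically.

The example of Theorem 6.2 with $\sigma=1$ can also be written in this form. Take $A=I$ on $\mathbb R^3$ and let $J$ be the indicator function of $\{s=0\}$. The first two dual coordinates then remain zero, and the iteration is unchanged. So Corollary 6.3 also holds within this class of methods.

### 7.3 Extrapolation Factor One

Both theorems remain true if the factor $\alpha_k/\alpha_{k-1}$ in (2a) is replaced by $1$, as is common in the literature.

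In that case the second component of (4) acquires a term of norm at most $C\beta_{k-1}\|v^k\|$. The right side of Lemma 3.1 acquires
$$C\beta_{k-1}\|v^k\|\,\|p^{k+1}-p\|\le C\beta_{k-1}E_k^k(z)+\tfrac c2\nu_{k+1}^2 .$$
Lemmas 3.2 and 5.1 are therefore unaffected. In the proof of Theorem 5.2, the additional terms contribute at most $C(1+\|z\|)$, because $\sum_{k>k_0}\beta_{k-1}\|v^k\|\le C\sum_ia_i$. Section 6 uses only that the factor is bounded and equals $1$ for constant steps.

### 7.4 Limits of the Results

The constants in Proposition 4.1 depend on the dimension, and we make no claim in infinite dimensional spaces. Sharpness concerns the class of all step sequences obeying a nonincreasing bound. An individual sequence that violates (S3) may still give convergence, and our divergent examples are not TV problems. Vanishing steps such as $\alpha_k\propto1/k$, which are suggested in [8] and treated under strong convexity in [4], violate (S1) and are not covered here.
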